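# The worst-case price of conditional studentization for regression model checks at small levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditionally studentized test (COST) of Liang, Wang, Huang and Zhu splits the sample to turn a U-statistic model check into a test with a normal null limit. This paper determines how many more observations COST needs than its initial test, and how far that number can be reduced. We consider a fixed number of parameters, bounded positive semidefinite weight functions and root-$n$ local alternatives. The sample size tends to infinity first. The level then tends to zero, with the worst case taken over all weights and alternatives in the Gaussian limit experiment.

We obtain the exact sample size factor for every splitting ratio. Its minimum is $2$, attained only when two thirds of the data are used for testing. Neither tuning the split to the weight nor monotone cross-fitting lowers it. An explicit spectral transformation of the weight lowers it to $3/2$ and keeps the normal null limit. With $L$ successive test blocks the factor is $1+1/(2L)$. In the limit experiment, these constants are optimal among conditionally studentized tests that learn a fixed number of directions in any way from earlier blocks. Finally, with any factor above $3/2$, a Bonferroni version is at least as powerful as the initial test at small levels $\alpha$, wherever the latter has power between a fixed positive constant and $1-\alpha$.

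*Keywords:* Asymptotic relative efficiency; conditional studentization; cross-fitting; lower bound; model checking; sample splitting.

## 1 Introduction

Let $(X_i,Y_i)$ be independent observations from a regression, and let $g(\theta,x)$, $\theta\in\Theta\subset\mathbb R^p$, be a parametric model for the conditional mean. We test
$$H_0:\ E(Y\mid X)=g(\theta_0,X)\ \text{ for some }\theta_0\in\Theta$$
against the local alternatives
$$H_{1n}:\ Y=g(\theta_0,X)+n^{-1/2}l(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0.\tag{1.1}$$
Many checks, including those of Bierens (1982) and Zheng (1996), reject for large values of
$$U_n=\frac1n\sum_{i\ne j}\hat e_i\hat e_jW(X_i,X_j),\tag{1.2}$$
where the $\hat e_i$ are residuals and $W$ is a weight function. We call this the *initial test*. For fixed $W$, its null limit depends on unknown eigenvalues.

Liang et al. (2023) keep only the products between two subsamples and studentize conditionally on one of them. The resulting test, COST, has a standard normal null limit and detects (1.1). They identify loss of power as its main drawback. They argue that equal subsamples are best under (1.1), although their simulations use a $3:1$ split. They also report that bootstrap-calibrated cross-fitting gained little in the example they tried.

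The cost of splitting has been studied since Moran (1973) and Cox (1975). The closest work is that of Kim and Ramdas (2024), whose cross U-statistics have the same structure as COST. They find a loss of a factor $\sqrt2$ in high-dimensional settings where the complete U-statistic is asymptotically normal. Shekhar et al. (2022) and Kübler et al. (2022) develop kernel versions. Chatterjee and Ramdas (2025) update the test direction sequentially, and Guo and Shah (2025) aggregate many splits by subsampling. To our knowledge, this literature contains neither an exact comparison with the initial test that is uniform over weight functions, nor a matching lower bound over all ways of learning the test direction.

This paper supplies both. The initial test receives $n$ observations and its competitor receives $rn$. The *price* is the critical $r$ above which the competitor detects everything that the initial test detects. It is computed from limiting local powers as the level tends to zero, and is defined in Section 3.2.

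| Competitor | Price |
|---|---|
| COST with equal subsamples | $4/(2\sqrt2-1)\approx2.19$ |
| COST with the best split, with or without monotone cross-fitting | $2$ |
| One split, directions learned in any way | $3/2$ |
| $L$ test blocks, directions learned in any way | $1+1/(2L)$ |

Every entry has matching upper and lower bounds. In particular, the factor $\sqrt2$ cannot be attained uniformly with one split, however the training data are used. On the other hand, half of the extra observations that COST needs can be saved by changing its weight.

Section 2 constructs the statistics and Section 3 states their properties. Section 4 evaluates the constants, Section 5 discusses limitations, and Section 6 lists the conditions. All proofs are in the Supplementary Material at the end.

## 2 Test statistic construction

### 2.1 Notation and parameter estimation

Write $W(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ takes values in a Hilbert space. Let $\dot g=\partial g/\partial\theta$ and $\Sigma=E\{\dot g(\theta_0,X)\dot g(\theta_0,X)^\top\}$. Put
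$$\tilde\phi(x)=\phi(x)-E\{\phi(X)\dot g(\theta_0,X)^\top\}\Sigma^{-1}\dot g(\theta_0,x),\qquad C=E\{\varepsilon^2\tilde\phi(X)\otimes\tilde\phi(X)\}.$$
The block $(s,t]$ consists of the observations with $ns<i\le nt$. We fit $\theta$ by least squares within the block and set
$$R_n(s,t)=n^{-1/2}\sum_{ns<i\le nt}\hat e_i\phi(X_i).$$
Let $\hat C$ be the sample covariance operator of the $\hat e_i\hat\phi(X_i)$ in that block, where $\hat\phi$ is the plug-in version of $\tilde\phi$.

For a level $\alpha$ and $0\le x<1$, write
$$z=\sqrt{2\log(1/\alpha)},\qquad \psi(x)=-\log(1-x)-x,\qquad \omega(x)=\frac{x}{1-x}+\log(1-x).$$
Power series give $x^2/2\le\psi(x)\le\omega(x)$. Let $\vartheta\in(0,1/\|C\|)$ be the unique solution of $\operatorname{tr}\omega(\vartheta C)=z^2$, and define $\hat\vartheta$ from $\hat C$ in the same way.

### 2.2 The motivation

In the limit, the initial test responds to $\sum_j\lambda_j\mu_j^2$, where the $\lambda_j$ are the eigenvalues of $\vartheta C$ and the $\mu_j$ are the coordinates of the alternative. A split test in direction $h$ responds to
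$$\langle h,\mu\rangle^2/\|h\|^2\ \ge\ 2\langle h,\mu\rangle-\|h\|^2 .$$
The right side is twice the expected gain of a plug-in log-likelihood ratio, as in the prequential approach of Dawid (1984).

If $h_j$ is $k_j$ times an unbiased estimate of $\mu_j$, then $\mu_j^2$ receives the weight $2k_j-k_j^2$. COST takes $k_j$ proportional to $\lambda_j$, which gives too little weight to the leading coordinates. Solving $2k_j-k_j^2=\lambda_j$ instead gives
$$k_j=1-\sqrt{1-\lambda_j}.$$
Spectral modifications of kernels have been used to improve tests before (Kübler et al., 2022; Hagrass et al., 2024; Sang et al., 2026). The purpose of this one is to reproduce the power of a given initial test.

### 2.3 The test statistics

Let $k(x)=x\bar k(x)$, with $\bar k$ positive and continuous on $[0,1)$. For $0<s<t$ define
$$T_n(k;s,t)=\frac{\langle R_n(s,t),h\rangle}{\{(t-s)\langle h,\hat Ch\rangle\}^{1/2}},\qquad h=\bar k(\hat\vartheta\hat C)R_n(0,s).\tag{2.1}$$

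**COST.** Let $\gamma\in(0,1)$ be the fraction used for testing, which is $n_1/n$ in Liang et al. (2023). Up to rounding of block sizes, their statistic is $T_n(k;(1-\gamma)r,r)$ with $k(x)=x$. The test rejects when its absolute value exceeds $\Phi^{-1}(1-\alpha/2)$.

**The $L$-stage test.** Put $x_i=(i-\frac12)/L$ and $\sigma_i=rx_i/x_{L+1}$ for $1\le i\le L+1$. The blocks then have proportions $1:2:\dots:2$. For $\lambda\in[0,1)$, define $v\ge0$ and $k_i(\lambda)$ by
$$\frac1L\sum_{i=1}^L(1+vx_i)^{-2}=1-\lambda,\qquad k_i(\lambda)=\frac{vx_i}{1+vx_i}.\tag{2.2}$$
The test rejects when $\sum_{i=1}^LT_n(k_i;\sigma_i,\sigma_{i+1})^2$ exceeds the upper $\alpha$ quantile $\chi^2_{L,\alpha}$. For $L=1$, this is COST with $\gamma=2/3$ and $k(\lambda)=1-\sqrt{1-\lambda}$.

**The Bonferroni test.** For $a>0$ put $\bar a=\min(a,1)$ and
$$b=\sqrt{\frac{1+\bar a}{2\bar a}},\qquad w=\sqrt{\frac{1-\lambda}{1+a\lambda}},\qquad k^{(a)}(\lambda)=\frac{1-w^2}{b+w\sqrt{w^2+b^2-1}}.\tag{2.3}$$
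Given a finite set $\mathcal A$, the test rejects when
$$\max_{a\in\mathcal A}|T_n(k^{(a)};r/3,r)|>\Phi^{-1}\{1-\alpha/(2|\mathcal A|)\}.$$

## 3 Asymptotic properties

### 3.1 The limiting distributions

Let $K=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$ contain the eigenvalues of $\vartheta C$ in decreasing order, padded with zeros if necessary. For $\mu\in\ell^2$, let $B(t)=(B_j(t))_{j\ge1}$ consist of independent unit-variance Brownian motions with drifts $\mu_j$.

**Theorem 1.** *Assume Conditions 1–3 of Section 6 and (1.1), and fix $\alpha$. There are $\mu\in\ell^2$, linear in $l$, and a constant $c_0$, free of $l$, such that jointly over finitely many $(k,s,t)$,*
$$\vartheta U_n-c_0\ \xrightarrow{d}\ Q=\sum_j\lambda_j\{B_j(1)^2-1\},$$
$$T_n(k;s,t)\ \xrightarrow{d}\ \frac{\langle B(t)-B(s),\,k(K)B(s)\rangle}{\sqrt{t-s}\ \|k(K)B(s)\|}.$$
*Under $H_0$, each limit in the second line is $N(0,1)$, and the limits for the successive blocks of the $L$-stage test are independent. Hence all three tests have asymptotic size at most $\alpha$.*

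**Remark 1.** This theorem is routine and serves to identify the limit experiment. Every $K$ of finite rank $m$ arises in this way up to scale, with every $\mu\in\mathbb R^m$. To see this, take $X$ uniform on $m+1$ points, $g(\theta,x)=\theta$ and standard normal errors. With orthonormal contrasts $f_j$, put $W(x,x')=\sum\lambda_jf_j(x)f_j(x')$ and $l=\sum\mu_jf_j$. Adding a constant makes $W$ nonnegative without changing $K$.

### 3.2 Power study

From now on we work in the limit experiment, in which $B$ is observed. The operator $K$ ranges over all nonzero, nonnegative diagonal operators of finite trace. Rescaling $K$ changes none of the tests, since (2.1) normalizes it. Let $q_\alpha$ be the upper $\alpha$ quantile of $Q$ under $\mu=0$. Write $\pi_0(\mu)=P_\mu(Q>q_\alpha)$, and let $\pi(\mu)$ be the power of a competitor that observes $B$ on $[0,r]$.

**Definition.** A procedure *matches* the initial test at $r$ if, for each $\kappa\in(0,\frac12)$, there is $\alpha_0>0$ such that for all $\alpha\le\alpha_0$, all $K$ and all $\mu$,
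$$\pi_0(\mu)\ge\kappa\quad\Longrightarrow\quad\pi(\mu)\ge1-\kappa .$$
A class of tests *fails* at $r$ if, for each such $\kappa$ and all small $\alpha$, there is a $K$ for which every test in the class has some $\mu$ with
$$\pi_0(\mu)\ge1-\kappa\quad\text{and}\quad\pi(\mu)\le\kappa .$$
The class has *price* $r^*$ if it contains a matching procedure for every $r>r^*$ and fails for every $r<r^*$.

For cross-fitting, let $T$ be the COST statistic and $T'$ the statistic with the roles of the two subsamples exchanged. A *monotone rule* rejects when $(T,T')\in A$, where $(u,v)\in A$ implies $[\max(|u|,|v|),\infty)^2\subset A$. This covers $T$ alone, and averages, maxima and minima of the two statistics or of their absolute values.

**Theorem 2.** *(a) COST with a fixed test fraction $\gamma$ has price*
$$r^*(\gamma)=\begin{cases}1/\gamma,&0<\gamma\le1/3,\\[4pt] \dfrac{2}{\sqrt{8\gamma(1-\gamma)}-(1-\gamma)},&1/3\le\gamma<1.\end{cases}$$
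*The minimum is $2$, attained only at $\gamma=2/3$.*

*(b) The class of all monotone rules of level $\alpha$, with both $\gamma$ and $A$ allowed to depend on $\alpha$ and $K$, also has price $2$.*

**Remark 2.** The equal split is therefore not minimax. Part (b) allows exact calibration for the given $K$, so it covers the limit of an ideal bootstrap. The least favorable $K$ has one leading eigenvalue above many small ones, with $\sum_{j\ge2}\lambda_j^2=z^2\lambda_1^2$.

We next allow any use of the training data. A *conditionally studentized test with $L$ stages and $J$ directions* operates as follows, possibly with external randomization.

1. It observes $B$ up to a stopping time $\sigma_1<r$. It then chooses a set $A\subset\mathbb R^{LJ}$ of standard Gaussian measure at most $\alpha$.
2. At time $\sigma_i$, it uses the past to choose $\sigma_{i+1}>\sigma_i$, with $\sigma_{L+1}=r$, and orthonormal vectors $u_{i1},\dots,u_{iJ}\in\ell^2$.
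3. It rejects if the vector of scores $\langle u_{ij},B(\sigma_{i+1})-B(\sigma_i)\rangle/\sqrt{\sigma_{i+1}-\sigma_i}$ lies in $A$.

All choices may depend on $K$ and $\alpha$. The limits of the three tests of Section 2.3 belong to this class. For the Bonferroni test, take an orthonormal set whose span contains its directions.

**Theorem 3.** *For all fixed $L,J\ge1$, the class of conditionally studentized tests with $L$ stages and $J$ directions has price*
$$1+\frac1{2L}.$$
*For every $r$ above this value, the $L$-stage test of Section 2.3, which has $J=1$, matches the initial test.*

**Remark 3.** Nonlinear learning, additional directions and data-driven block sizes thus give no worst-case gain over (2.2). The proof also shows that any fixed block proportions other than $1:2:\dots:2$ fail at some $r>1+1/(2L)$.

Matching concerns powers bounded away from $0$ and $1$. The last theorem shows that the constant $3/2$ persists when the type II error is as small as the level.

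**Theorem 4.** *For every $r>3/2$ there is a finite set $\mathcal A$, depending only on $r$, with the following property. For every $\kappa>0$ there is $\alpha_0>0$ such that the Bonferroni test satisfies*
$$\pi(\mu)\ \ge\ \min\{\pi_0(\mu),\,1-\alpha\}$$
*for all $\alpha\le\alpha_0$, all $K$, and all $\mu$ with $\pi_0(\mu)\ge\kappa$.*

**Remark 4.** This inequality has no remainder term. By Theorem 3, no one-stage test with a fixed number of directions has this property when $r<3/2$.

## 4 Numerical values

The table evaluates the formula of Theorem 2. No simulation is involved.

| $\gamma$ | $1/3$ | $1/2$ | $2/3$ | $3/4$ | $9/10$ |
|---|---|---|---|---|---|
| $r^*(\gamma)$ | $3$ | $2.188$ | $2$ | $2.052$ | $2.672$ |

Liang et al. (2023) tried $\gamma=1/2$, $3/4$ and $9/10$, and settled on $3/4$. That choice has the lowest price of the three and is within $3\%$ of the minimum. Little can therefore be gained by tuning the split further. The transformed weights give prices $1.5$, $1.25$ and $1.1$ for $L=1$, $2$ and $5$.

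## 5 Discussions

The worst-case loss of COST has two equal parts. An extra $n/2$ observations are needed by every one-stage conditionally studentized test. Another $n/2$ are needed because COST reuses the weight of the initial test. Removing this second part requires a spectral decomposition, but no resampling.

The constants are limits as $\alpha\to0$, and we do not claim that they are exact at $\alpha=0.05$. The upper bounds are uniform in $K$, while the least favorable $K$ changes with $\alpha$. The lower bounds are statements about the limit experiment. They do not cover aggregation over many random splits or an unbounded number of stages. Theorem 1 keeps $p$ and $W$ fixed, so it does not cover diverging dimensions or shrinking bandwidths. Theorem 4 gives no comparison of type II errors below $\alpha$.

## 6 Regularity conditions

These conditions are used only in Theorem 1.

**Condition 1.** The dimension $p$ is fixed, $\theta_0$ is interior to $\Theta$, and $\Sigma$ is nonsingular. Near $\theta_0$, $g$ is twice continuously differentiable in $\theta$, and its first and second derivatives are bounded by a function $F(x)$ with $EF^4(X)<\infty$. The least squares estimators on the blocks used are consistent for $\theta_0$.

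**Condition 2.** The law of $(X,\varepsilon)$ does not depend on $n$. The conditional variance $E(\varepsilon^2\mid X)$ is bounded away from zero and infinity, and $El^4(X)<\infty$.

**Condition 3.** The map $\phi$ is bounded and measurable, takes values in a separable Hilbert space, and does not depend on $n$. Moreover $C\ne0$.

## Supplementary Material: proofs

### S.1 Proof of Theorem 1

Put $e_i=\varepsilon_i+n^{-1/2}l(X_i)$. On a block $I$, Taylor expansion of the normal equations gives
$$\hat\theta-\theta_0=\Sigma^{-1}|I|^{-1}\sum_{i\in I}e_i\dot g(\theta_0,X_i)+o_p(n^{-1/2}).$$
Since $\phi$ is bounded, expanding the residuals then gives
$$R_n(s,t)=n^{-1/2}\sum_{ns<i\le nt}e_i\tilde\phi(X_i)+o_p(1).$$

Let $(c_j,v_j)$ be the eigenpairs of $C$ with $c_j>0$. Put $f_j=c_j^{-1/2}\langle\tilde\phi,v_j\rangle$ and $\mu_j=E\{l(X)f_j(X)\}$. The variables $\varepsilon f_j(X)$ are orthonormal, so Bessel's inequality gives $\sum\mu_j^2\le E\{l^2(X)/E(\varepsilon^2\mid X)\}<\infty$. By the central limit theorem in Hilbert space, jointly over blocks,
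$$R_n(s,t)\xrightarrow{d}\sum_j\sqrt{c_j}\{B_j(t)-B_j(s)\}v_j .$$

The moment conditions imply $|I|^{-1}\sum_{i\in I}\|\hat e_i\hat\phi(X_i)-\varepsilon_i\tilde\phi(X_i)\|^2=o_p(1)$. With the law of large numbers, this gives $\hat C\to C$ in trace norm, in probability. The function $\operatorname{tr}\omega(\vartheta C)$ is jointly continuous on $\{\vartheta\|C\|<1\}$ and strictly increasing in $\vartheta$. Hence $\hat\vartheta\to\vartheta$ and $\bar k(\hat\vartheta\hat C)\to\bar k(\vartheta C)$ in probability, the latter in operator norm.

Finally,
$$U_n=\|R_n(0,1)\|^2-n^{-1}\sum_{i\le n}\hat e_i^2W(X_i,X_i),$$
and the last term converges to a constant free of $l$. The continuous mapping theorem gives both limits, because $k(K)B(s)\ne0$ almost surely. The null statements follow from the independence of Brownian increments. ∎

### S.2 Three lemmas

All limits below are as $\alpha\to0$. Write $\Delta(\mu)=\sum\lambda_j\mu_j^2$ and $\tau^2=\sum\lambda_j^2$. When $\lambda_1\le1$,
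$$E_\mu Q=\Delta(\mu),\qquad \operatorname{Var}_\mu Q\le2\tau^2+4\Delta(\mu).\tag{S.1}$$
When $\lambda_1<1$, we have $E_0e^{Q/2}=\exp\{\frac12\sum\psi(\lambda_j)\}$, so Markov's inequality gives
$$q_\alpha\le q:=z^2+\sum_j\psi(\lambda_j).\tag{S.2}$$
Call $K$ *normalized* if $\lambda_1<1$ and $\sum\omega(\lambda_j)=z^2$. In that case
$$z^2+\tau^2/2\le q\le2z^2.\tag{S.3}$$
In all upper bounds we take $K$ normalized.

**Lemma 1.** *Uniformly over normalized $K$, $q_\alpha/q\to1$. Consequently, for fixed $\kappa,\delta>0$ and small $\alpha$, $\pi_0(\mu)\ge\kappa$ implies $\Delta(\mu)\ge(1-\delta)q$.*

*Proof.* Fix $\delta\in(0,\frac13)$ and put $y_j=(1-2\delta)\lambda_j/(1-\lambda_j)$. Since $\omega(\lambda)+\psi(\lambda)=\lambda^2/(1-\lambda)$, and since $y-\log(1+y)$ is convex and vanishes at zero,
$$\sum\lambda_jy_j=(1-2\delta)q,\qquad\sum\{y_j-\log(1+y_j)\}\le(1-2\delta)z^2 .$$
Choose $y_0$ such that $y\le(1+\delta)\{y-\log(1+y)\}$ for $y>y_0$. Under $P^*$, let the $B_j(1)$ be independent, with law $N(\sqrt{y_j},1)$ if $y_j>y_0$ and $N(0,1+y_j)$ otherwise.

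Under $P^*$, the variable $\log(dP^*/dP_0)$ has mean at most $(1-\delta)z^2/2$. Its variance is
$$\sum_{y_j>y_0}y_j+\tfrac12\sum_{y_j\le y_0}y_j^2=O(z^2).$$
Also $Q$ has mean $(1-2\delta)q$ and variance $O(z^2)$. The constants depend only on $\delta$. By Chebyshev's inequality and a change of measure, for small $\alpha$,
$$P_0\{Q>(1-3\delta)q\}\ge\tfrac12e^{-(1-\delta/2)z^2/2}>\alpha .$$
With (S.2), this proves the first claim. The second follows from (S.1), (S.3) and Chebyshev's inequality. ∎

For a conditionally studentized test, put $t_i=\sigma_{i+1}-\sigma_i$. Under $P_\mu$ its score vector is $Z+s$, where $s_{ij}=\sqrt{t_i}\langle u_{ij},\mu\rangle$. By the strong Markov property, the $i$th block $Z_i$ is standard normal and independent of the past at $\sigma_i$.

**Lemma 2.** *Fix times $0<\sigma_1<\dots<\sigma_{L+1}$ and constants $\delta,C_1>0$. Let $A_i$ be nonzero diagonal operators with entries in $[0,1]$, and let the direction $u_i$ at stage $i$ be proportional to $h_i=A_iB(\sigma_i)/\sigma_i$. Put*
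$$S=\sum_it_i\langle\mu,(2A_i-A_i^2)\mu\rangle,\qquad V=\sum_it_i\operatorname{tr}(A_i^2)/\sigma_i .$$
*Then $P_\mu(\|Z+s\|^2>\chi^2_{L,\alpha})\to1$, uniformly over $(A_i)$ and $\mu$ with $V\le C_1z^2$ and $S-V\ge(1+\delta)z^2$.*

*Proof.* We have $\|s\|^2\ge G:=\sum_it_i(2\langle h_i,\mu\rangle-\|h_i\|^2)$. A diagonal entry $a$ of $A_i$ contributes $t_i$ times
$$(2a-a^2)\mu_j^2+2a(1-a)\mu_j\xi/\sqrt{\sigma_i}-a^2\xi^2/\sigma_i,\qquad\xi\sim N(0,1),$$
and for each $i$ these terms are independent over $j$. Hence $EG=S-V$ and $\operatorname{Var}G=O(S+V)=O(S-V)$. So $\|s\|^2\ge(1+\delta/2)z^2$ with probability tending to one. Finally, $\|Z\|=O_p(1)$ and $\chi^2_{L,\alpha}/z^2\to1$. ∎

The lower bounds use the following operators, which are not normalized. For fixed $y\in[0,1)$ and $d=\lceil z^4\rceil$, let $K_y$ have eigenvalues
$$\lambda_1=1,\qquad\lambda_2=\dots=\lambda_{d+1}=z\sqrt{2y/d},$$
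and all others zero.

**Lemma 3.** *For $K_y$ and fixed $\delta>0$, $\pi_0(\mu)\to1$ uniformly over $\mu$ with $\Delta(\mu)\ge(1+\delta)(1+y)z^2$.*

*Proof.* Applying (S.2) to $(1-1/z)K_y$ gives
$$(1-1/z)q_\alpha\le z^2+\log z+d\psi(\lambda_2)=\{1+y+o(1)\}z^2 .$$
Now use (S.1) with $\tau^2=1+2yz^2$. ∎

### S.3 Proof of Theorem 2

Let $t=\gamma r$ and $N=(1-\gamma)r$ be the test and training lengths. Put
$$M(N)=\max_{0\le x\le1}\Big\{x+\frac{2x(1-x)}N\Big\}=\begin{cases}(N+2)^2/(8N),&N\le2,\\1,&N\ge2.\end{cases}$$
The maximum is attained at $x_N=\min(1,\frac12+\frac N4)$, and $M$ is nonincreasing. Solving $\gamma r=M((1-\gamma)r)$ gives $r=r^*(\gamma)$. Thus $t-M(N)$ has the sign of $r-r^*(\gamma)$.

For $N\le2$ we have $N+M(N)=2+(3N-2)^2/(8N)$, and for $N\ge2$ we have $N+M(N)\ge3$. So $r^*(\gamma)\ge2$, with equality only when $N=2/3$ and $t=4/3$.

*Upper bound.* Let $t>M(N)$, and choose $\delta\in(0,1)$ with $(1-\delta)^2t\ge(1+\delta)M(N)$. Put $x=z^2/(z^2+\tau^2/2)$, so that $\tau^2=2z^2(1-x)/x$. If $\pi_0(\mu)\ge\kappa$ and $\alpha$ is small, Lemma 1 and (S.3) give $\Delta(\mu)\ge(1-\delta)z^2/x$.

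COST is the test of Lemma 2 with $A_1=cK$, for any $c\in(0,1]$. Since $K^2\le K$,
$$S-V\ge t\{(2c-c^2)\Delta(\mu)-c^2\tau^2/N\}\ge\frac{tz^2}x\Big[2(1-\delta)c-c^2\Big\{1+\frac{2(1-x)}N\Big\}\Big].$$
Take $c=(1-\delta)/\{1+2(1-x)/N\}$. The right side becomes
$$\frac{(1-\delta)^2tz^2}{x+2x(1-x)/N}\ge(1+\delta)z^2 .$$
Also $V=O(z^2)$ by (S.3), so Lemma 2 applies. This proves the upper bounds in (a) and (b).

*Lower bound in (a).* For $x\in(\frac12,1]$, put $y=1/x-1$. Take $K_y$ and $\mu=(\mu_1,0,0,\dots)$ with $\mu_1^2=(1+\delta)z^2/x$. By Lemma 3, $\pi_0(\mu)\to1$. The COST statistic is $T=Z+s$ with
$$s^2=t\mu_1^2\,\frac{(\sqrt N\mu_1+\xi)^2}{(\sqrt N\mu_1+\xi)^2+2yz^2\chi_d^2/d},\qquad\xi\sim N(0,1).$$
Therefore
$$\frac{T^2}{z^2}\le\frac{(1+\delta)^2\,t}{x+2x(1-x)/N}+o_p(1).\tag{S.4}$$
For $y>0$ the remainder is uniform over $t,N\in(0,r)$, because $u\mapsto u^2/(u^2+2y)$ is uniformly continuous.

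If $t<M(N)$, take $x=x_N$ and $\delta$ small. The constant in (S.4) is then below one, while $\Phi^{-1}(1-\alpha/2)/z\to1$. Hence $\pi(\mu)\to0$.

*Lower bound in (b).* Let $r<2$ and take $x=2/3$, so $y=1/2$. For every split, $t=r-N\le r(2-N)/2$ and $9N(2-N)\le6N+4$. Hence
$$\frac t{x+2x(1-x)/N}=\frac{9tN}{6N+4}\le\frac r2 .$$
The same bound holds with $t$ and $N$ exchanged. For small $\delta$, (S.4) therefore gives, uniformly in the split,
$$P_\mu\{\max(|T|,|T'|)\le(1-2\delta)z\}\to1 .$$
It remains to show that a monotone region of level $\alpha$ cannot meet this square. By monotonicity it suffices to prove
$$P_0\{\min(T,T')\ge(1-2\delta)z\}>\alpha .\tag{S.5}$$

Under the null, whatever the split,
$$T=\langle\xi,u\rangle,\qquad u=K\xi'/\|K\xi'\|,\qquad T'=T\,\|K\xi'\|/\|K\xi\|,$$
with $\xi,\xi'$ independent standard normal vectors in $\mathbb R^{d+1}$. Write $\xi=Tu+\xi^\perp$. Then $T$ is standard normal and independent of $(\xi',\xi^\perp)$.

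Since $\operatorname{tr}K^2=1+z^2$ and $\operatorname{tr}K^4\le2$, we have, in probability,
$$\|K\xi'\|/z\to1,\qquad\|Ku\|\to0,\qquad\|K\xi^\perp\|/z\to1 .$$
So the event $z\|Ku\|+\|K\xi^\perp\|\le\|K\xi'\|/(1-\delta)$ has probability at least $\frac12$ for small $\alpha$, and it is independent of $T$. On this event, $(1-\delta)z\le T\le z$ implies $T'\ge(1-\delta)^2z\ge(1-2\delta)z$. The left side of (S.5) is thus at least $\frac12\{\Phi(z)-\Phi((1-\delta)z)\}$, which exceeds $\alpha$ for small $\alpha$. ∎

### S.4 Proof of Theorem 3

*Upper bound.* By (2.2), $L^{-1}\sum_i(2k_i-k_i^2)=\lambda$. Direct calculation gives
$$v(2k_i-k_i^2)-\frac{k_i^2}{x_i}=\frac{v^2x_i}{1+vx_i}.$$
The function $x\mapsto v^2x/(1+vx)$ is concave. Its average over the midpoints $x_1,\dots,x_L$ is therefore at least its integral over $[0,1]$, which is $v-\log(1+v)$. Hence
$$\frac1L\sum_{i=1}^L\frac{k_i(\lambda)^2}{x_i}\le\log(1+v)-(1-\lambda)v\le\psi(\lambda),\tag{S.6}$$
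where the last step maximizes over $v$.

Let $\rho=r/\{1+1/(2L)\}>1$, so that $\sigma_i=\rho x_i$ and $t_i=\rho/L$. In Lemma 2 take $A_i=k_i(K)$. Then $S=\rho\Delta(\mu)$, and (S.6) gives $V\le q-z^2\le z^2$. Choose $\delta>0$ with $\rho(1-\delta)\ge1+\delta$. If $\pi_0(\mu)\ge\kappa$ and $\alpha$ is small, Lemma 1 gives
$$S-V\ge(1+\delta)q-q+z^2\ge(1+\delta)z^2 .$$
Lemma 2 now shows that the test matches.

*Lower bound.* Let $r<1+1/(2L)$, and take $K_y$ with $y=L/(L+1)$. We use a Gaussian prior, a standard device in minimax testing (Ingster and Suslina, 2003). Put $\mu_1^2=(1+2\delta)(1-y)z^2$. Let $\mu_2,\dots,\mu_{d+1}$ be independent $N(0,v)$ with $v=(1+2\delta)\lambda_2$, and set the other coordinates to zero. Then
$$\Delta(\mu)/z^2\to(1+2\delta)(1+y)$$
in probability. By Lemma 3, $\pi_0(\mu)\to1$ in prior probability. It suffices to show that the prior average of $\pi(\mu)$ tends to zero, uniformly over tests.

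At a stopping time $\sigma\le r$, the likelihood is $\exp\{\langle\mu,B(\sigma)\rangle-\sigma\|\mu\|^2/2\}$. So, given the past, $\mu_2,\dots,\mu_{d+1}$ are independent normal variables with means $vB_j(\sigma)/(1+v\sigma)$ and variances at most $v$.

Since $v\to0$, Doob's inequality applied to the driftless parts of the $B_j$ gives
$$\sup_{t\le r}\Big|\frac1d\sum_{j=2}^{d+1}B_j(t)^2-t\Big|=o_p(1).$$
As $dv^2=2y(1+2\delta)^2z^2$, the posterior mean $\hat\mu_\sigma$ satisfies
$$\|\hat\mu_\sigma\|^2\le(1+2\delta)^2(1-y+2y\sigma)z^2+o_p(z^2).$$
The directions at stage $i$ are known at time $\sigma_i$, so
$$E\sum_{j\le J}\langle u_{ij},\mu-\hat\mu_{\sigma_i}\rangle^2\le Jv\to0 .$$
Uniformly over tests, therefore,
$$\|s\|^2/z^2\le(1+2\delta)^2\sum_{i=1}^Lt_i(1-y+2y\sigma_i)+o_p(1).$$

Put $m=\sum t_i=r-\sigma_1$. Then
$$2\sum t_i\sigma_i=r^2-\sigma_1^2-\sum t_i^2\le2rm-(1+1/L)m^2,$$
and so
$$\sum_{i=1}^Lt_i(1-y+2y\sigma_i)\le\frac{1+2rL}{L+1}\,m-m^2\le\Big(\frac{1+2rL}{2L+2}\Big)^2<1 .\tag{S.7}$$
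For small $\delta$, it follows that $\|s\|^2\le(1-\delta)z^2$ with probability tending to one.

Now fix $\mu$ and let $\Lambda=\exp(-\langle s,Z\rangle-\|s\|^2/2)$. Conditioning stage by stage shows that $\Lambda\,dP_\mu$ is a probability measure. Under it, the score vector is standard normal and independent of the past at $\sigma_1$. Hence $E_\mu(\Lambda;\text{reject})\le\alpha$.

When $\|s\|^2\le(1-\delta)z^2$ and $\|Z\|\le\delta z/4$, we have $\Lambda\ge\alpha e^{\delta z^2/4}$. Thus
$$\pi(\mu)\le e^{-\delta z^2/4}+P(\chi^2_{LJ}>\delta^2z^2/16)+P_\mu\{\|s\|^2>(1-\delta)z^2\}.$$
The prior average of the right side tends to zero, which proves the theorem.

At $r=1+1/(2L)$, the left side of (S.7) equals one only if $m=1$ and all $t_i=1/L$. For any other fixed proportions it stays below one when $r$ is slightly increased. This proves the last claim of Remark 3. ∎

### S.5 Proof of Theorem 4

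Put $\rho=2r/3>1$, $\delta=(1-1/\rho)/3$ and $\nu=\sqrt\rho\,\mu$. Take
$$\mathcal A=\{\rho^i\delta/5:\ i=0,1,\dots\}\cap(0,2/\delta].$$
Let $\beta=1-\pi_0(\mu)$ and $\Gamma=\min\{z^2,\,2\log(1/\beta)\}$. We must show that the Bonferroni test accepts with probability at most $e^{-\Gamma/2}$.

For $a\ge0$ define
$$f_\mu(a)=-2\log E_\mu e^{-a(Q-q)/2}=\sum_j\Big\{\frac{a\lambda_j\mu_j^2}{1+a\lambda_j}+\log(1+a\lambda_j)-a\lambda_j\Big\}-aq .$$
This function is concave and vanishes at zero.

**Step 1: for small $\alpha$, some $a\in\mathcal A$ satisfies**
$$f_\nu(a)\ge\Gamma+\delta^2z^2/6.\tag{S.8}$$

Put $\tilde f(a)=f_\mu(a)+2\delta aq$. Since $\log(1+x)\le x$,
$$f_\nu(a)\ge\rho\{\tilde f(a)+\delta aq\}.\tag{S.9}$$
Moreover
$$\tilde f'(a)=\sum_j\frac{\lambda_j\mu_j^2}{(1+a\lambda_j)^2}-\sum_j\frac{a\lambda_j^2}{1+a\lambda_j}-(1-2\delta)q .$$
By Lemma 1, $\Delta(\mu)\ge(1-\delta)q$. Using also $\tau^2\le2q$ and $(1+a)^{-2}\ge1-2a$, we get $\tilde f'(a)\ge(\delta-4a)q$. So a maximizer $a_*$ of $\tilde f$ on $[0,2/\delta]$ has $a_*\ge\delta/5$ and $\tilde f(a_*)\ge0$. We claim that
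$$\tilde f(a_*)+\delta a_*q\ge\Gamma+\delta^2z^2/6.\tag{S.10}$$

If $a_*=2/\delta$, the left side is at least $2z^2$ and the claim holds. Otherwise $\tilde f'(a_*)=0$. Let $P^*$ be proportional to $e^{-a_*Q/2}P_\mu$. Under $P^*$, the $B_j(1)$ are independent normal variables with means $\mu_j/(1+a_*\lambda_j)$ and variances $1/(1+a_*\lambda_j)$. The equation $\tilde f'(a_*)=0$ gives $E^*Q=(1-2\delta)q$ and
$$\operatorname{Var}^*Q\le2\tau^2+4\sum_j\frac{\lambda_j\mu_j^2}{(1+a_*\lambda_j)^2}\le2\tau^2+4(q+a_*\tau^2)=O(z^2).$$
So, for a constant $C_2$ depending only on $\delta$, the event $|Q-(1-2\delta)q|\le C_2z$ has $P^*$-probability at least $\frac12$. By Lemma 1, the initial test accepts on this event when $\alpha$ is small. Since
$$dP_\mu/dP^*=\exp\big[\tfrac12a_*\{Q-(1-2\delta)q\}-\tfrac12\tilde f(a_*)\big],$$
we obtain $\tilde f(a_*)\ge2\log(1/\beta)-O(z)$. As $\delta a_*q\ge\delta^2z^2/5$, this proves (S.10).

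Let $a$ be the largest point of $\mathcal A$ not exceeding $a_*$. Then $a\ge a_*/\rho$, and concavity gives $f_\nu(a)\ge f_\nu(a_*)/\rho$. Now (S.9) and (S.10) give (S.8).

**Step 2: a scalar inequality.** Fix this $a$. Take $\bar a$, $b$, $w$ and $k=k^{(a)}(\lambda)$ from (2.3), and put $c=\sqrt{\bar a/(1+\bar a)}$. Then $b\ge1$ and $bc=1/\sqrt2$. Define
$$G_a(w)=\int_w^1\frac{2(1+a)(1-x^2)}{x(1+ax^2)}\,dx,$$
which is nondecreasing in $a$. We claim that
$$\frac{(1-bk)^2}{1-k^2}=w^2,\qquad-\log(1-k^2)\le c^2G_{\bar a}(w)\le c^2G_a(w).\tag{S.11}$$

Parametrize $w\in(0,1]$ by $w=\cosh u-b\sinh u$ with $u\ge0$. Then
$$D:=-dw/du=b\cosh u-\sinh u=\sqrt{w^2+b^2-1}\ \ge\ bw .$$
Expanding gives $(1-w^2)/(b+wD)=\tanh u$. So $k=\tanh u$, which proves the identity in (S.11).

Both $-\log(1-k^2)$ and $c^2G_{\bar a}(w)$ vanish at $u=0$. Their derivatives in $u$ are, respectively,
$$\frac{2(1-w^2)}{b+wD}\qquad\text{and}\qquad\frac{2\bar a(1-w^2)D}{w(1+\bar aw^2)}.$$
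The second is at least the first, because $2\bar ab^2=1+\bar a$ and hence
$$\bar aD(b+wD)\ge\bar ab^2w+\bar aw(w^2+b^2-1)=w(1+\bar aw^2).$$
This proves (S.11).

We also have the identities
$$\frac{a\lambda}{1+a\lambda}=\frac a{1+a}(1-w^2),\qquad-a\log(1-\lambda)-\log(1+a\lambda)=\frac a{1+a}G_a(w).$$
For the second, write the left side as $(1+a)\log\{(1+aw^2)/(1+a)\}-2a\log w$ and differentiate in $w$. Let $w_j$ and $k_j$ denote the values at $\lambda_j$. The identities and the definition of $q$ give
$$f_\nu(a)=\frac a{1+a}H-az^2,\qquad H=\sum_j\{\nu_j^2(1-w_j^2)-G_a(w_j)\}.\tag{S.12}$$

**Step 3: the type II error.** Let $R=k^{(a)}(K)$. The statistic indexed by $a$ is
$$T=\langle\xi,R\xi'\rangle/\|R\xi'\|,$$
where $\xi\sim N(\nu,I)$ and $\xi'\sim N(\nu/\sqrt2,I)$ are the standardized test and training increments. The critical value $\zeta$ satisfies $\zeta^2\le z^2+2\log|\mathcal A|$.

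If the test accepts, then $T\le\zeta$. Minimizing a quadratic in $\|R\xi'\|$ then gives
$$-c\langle\xi,R\xi'\rangle+\tfrac12(1-c^2)\|R\xi'\|^2\ge-\frac{c^2\zeta^2}{2(1-c^2)}=-\frac{\bar a\zeta^2}2 .$$
Apply Markov's inequality to the exponential of the left side and integrate out $\xi$:
$$1-\pi(\mu)\le e^{\bar a\zeta^2/2}\,E\exp\{-c\langle\nu,R\xi'\rangle+\tfrac12\|R\xi'\|^2\}.$$
Evaluating this Gaussian integral and using (S.11), we obtain
$$-2\log\{1-\pi(\mu)\}\ge\sum_j\Big[c^2\nu_j^2\Big\{1-\frac{(1-bk_j)^2}{1-k_j^2}\Big\}+\log(1-k_j^2)\Big]-\bar a\zeta^2\ge c^2H-\bar az^2-2\log|\mathcal A| .$$

If $a\le1$, then $c^2H-\bar az^2=f_\nu(a)$ by (S.12). If $a>1$, then (S.12) and (S.8) give
$$c^2H-\bar az^2=\frac{1+a}{2a}f_\nu(a)+\frac{a-1}2z^2\ge\Gamma+\frac{a-1}2\Big(z^2-\frac\Gamma a\Big)+\frac{\delta^2z^2}{12}.$$
Since $\Gamma\le z^2$, in both cases
$$-2\log\{1-\pi(\mu)\}\ge\Gamma+\delta^2z^2/12-2\log|\mathcal A|\ge\Gamma$$
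for small $\alpha$. The required bound on $\alpha$ depends only on $r$ and $\kappa$. ∎
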